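# Identifiable but Inconsistent: Limits of Electron Microscope Calibration with Symmetrized Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Hulst, Heemels and Antunes calibrate an electron microscope by locating the center of an unknown even map, modeled by a symmetrized Gaussian process. They prove that this center is identifiable. We ask how far identifiability can be upgraded to convergence of their posterior, for a scalar latent variable, fixed hyperparameters, a prior mean in the kernel's Hilbert space, and inputs confined to a box.

For their squared exponential kernel, we give an explicit analytic map with one peak for which the posterior almost surely abandons the true state. The example needs candidates covering the box and a state more than $\sqrt2-1$ half-widths off center in some coordinate. It holds for every input rule that chooses among a fixed number of uniform random proposals, including maximum-variance selection.

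For Matérn kernels of smoothness $\alpha>1$, uniform random inputs, candidates covering the box and any off-center interior state, we find a sharp threshold. The posterior is consistent for all identifiable continuous maps of Sobolev smoothness $\beta$ if and only if $\beta\ge\alpha$.

With uniform random inputs, keeping the candidates strictly inside the box restores consistency. Even then, for the squared exponential kernel and an off-center state, a topologically generic entire map admits no polynomial rate. All results are asymptotic.

## I. Introduction

A scanning transmission electron microscope (STEM) reaches its best resolution only after its aberrations have been canceled. The aberrations must be inferred from diagnostic images, whose dependence on them changes from day to day. The state and the observation model therefore have to be estimated together.

Van Hulst, Heemels and Antunes [1] make this possible by using the evenness of the observation model. They prove that evenness makes the state identifiable, and they estimate the state from the marginal likelihood of a symmetrized Gaussian process (GP). They leave open whether their expectation maximization (EM) algorithm reaches the solution singled out by identifiability. We show that there is an obstruction which no optimizer can remove: the marginal likelihood itself can prefer a wrong state, however many images are taken.

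Earlier work falls into two groups. The first concerns Bayesian estimation of a center of symmetry. Diaconis and Freedman [2] showed that a symmetrized Dirichlet prior on an error distribution can make the location posterior inconsistent, and Freedman [3] used Baire category to show that inconsistency can be generic. For GP priors, Castillo [4] proved asymptotic normality at rate $T^{-1/2}$ for the center of a periodic signal, under smoothness conditions. He also showed that such priors can bias a shift parameter [5]. In the periodic model every candidate center constrains the whole signal. On a bounded input range, different candidates constrain different amounts of it, and this is the source of our results.

The second group concerns the choice of GP prior. In function estimation, an oversmooth prior slows convergence [6], and the squared exponential kernel is known to be overconfident [7]. In computer model calibration, the kernel can determine the limit of a parameter that the data do not identify [8]. Marginal likelihood has also been proposed for learning invariances, because it rewards simpler models [9]. To our knowledge, neither inconsistency nor a consistency threshold was known for an identifiable center under a symmetrized GP.

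Our contributions are as follows.

1. For the kernel of [1] and a class of adaptive input rules containing its randomized variance rule, we construct analytic single-peak maps for which the posterior leaves the true state almost surely (Theorem 2).
2. For Matérn kernels with $\alpha>1$ and uniform random inputs, we determine exactly which Sobolev classes give consistency at an off-center state (Theorem 3).
3. For uniform random inputs, we show that interior candidates restore consistency, but generically give no polynomial rate for the kernel of [1] at an off-center state (Theorem 4).

The first two results concern candidate sets that cover the input range. Section II formulates the problem, Section III relates the likelihood to an approximation problem, Section IV states the results, and Section V discusses their scope. All proofs are in the supplementary material.

## II. Problem Formulation

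### A. Observation model

We use the latent model of [1] with a scalar latent variable, rescaled to unit noise variance. The cumulative inputs $s_t$ lie in the window $W=[-1,1]^n$. We parametrize the initial aberration $x_0$ by $c=-x_0$, the cumulative input that cancels it. Its true value $c_\star$ lies in the interior of $W$. The observations are
$$z_t=F(s_t)+\xi_t,\qquad F(s)=f(s-c_\star),\qquad t=1,\dots,T,$$
where $f$ is continuous and even. Each $\xi_t$ is standard normal and independent of $s_t$ and of the past.

A point $c\in\operatorname{int}W$ is a *center* of $F$ if $F(s)=F(2c-s)$ on the overlap $O_c=W\cap(2c-W)$. We call $f$ *identifiable* if $c_\star$ is the only center. Noiseless data on $W$ then rule out every other interior state, whichever even map accompanies it.

### B. Prior and estimator

Let $k_0$ be a stationary kernel with reproducing kernel Hilbert space $\mathcal H$. Under candidate $c$, the prior on $F$ has mean $\mu_c=\mu(\cdot-c)$ and covariance
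$$k_c(s,s')=\tfrac12\big[k_0(s-s')+k_0(s+s'-2c)\big].$$
This is the reproducing kernel of the subspace $\mathcal H_c\subset\mathcal H$ of functions that are even about $c$.

Let $K$ and $K_c$ be the Gram matrices of $k_0$ and $k_c$ at the inputs, so that $K_c\preceq K$. Let $Z$, $\mathbf F$ and $\boldsymbol\mu_c$ collect the observations and the values of $F$ and $\mu_c$. Candidates are uniform on a compact box $\mathcal C$ with $c_\star$ in its interior. Their posterior is
$$\Pi_T(dc)\propto\mathcal N(Z;\boldsymbol\mu_c,I+K_c)\,dc .$$
These are the E-step weights of [1], with a continuum in place of the finite candidate set. The posterior is *consistent* if $\Pi_T(U)\to1$ in probability for every neighborhood $U$ of $c_\star$.

We impose two conditions throughout.

**(A1) Prior.** The hyperparameters, including $L\succ0$, are fixed, and $\mu\in\mathcal H$ is even. The kernel is one of the following.

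- Squared exponential: $k_0(x)=\sigma_f^2\exp(-x^\top L^{-1}x/2)$.
- Matérn with smoothness $\alpha>1$: $\widehat k_0(\omega)\propto(1+\omega^\top L\omega)^{-m}$, where $m=\alpha+n/2$. Here $\mathcal H$ is the Sobolev space $H^m(\mathbb R^n)$ with an equivalent norm.

**(A2) Inputs.** At each step, $M$ fresh independent uniform points of $W$ are proposed, and any rule based on the past selects one of them. The number $M$ is fixed.

The case $M=1$ gives *uniform random inputs*. Condition (A2) also covers the randomized maximum-variance search of [1], when the allowed inputs are those that keep the cumulative input in $W$.

## III. The Marginal Likelihood as a Penalized Fit

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of the uniform probability on $W$. A subscript $T$ denotes their empirical versions. Define
$$\Lambda_T(c)=-2\log\mathcal N(Z;\boldsymbol\mu_c,I+K_c)-T\log2\pi-|\xi|^2,$$
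$$J_T(c)=\min_{g\in\mathcal H_c}\big\{T\|F-g\|_T^2+\|g\|_{\mathcal H}^2\big\},\qquad \gamma_T=\log\det(I+K)+\log T .$$
The fit $J_T(c)$ measures how well candidate $c$ approximates the true map. Taking $g=0$ shows that it is at most $T\sup_W F^2$. The following lemma says that a large difference in fit decides the posterior.

**Lemma 1.** *Let $T\ge2$. Outside an event of probability $CT^{-2}$, the function $\Lambda_T$ is $CT^2$-Lipschitz, and the following hold for all $c'\in\mathcal C$ and all Borel sets $B\subset\mathcal C$.*

*(i)* $\Pi_T(B)\le CT^{2n}\exp\big(-\tfrac12[\inf_B\Lambda_T-\Lambda_T(c')]\big)$.

*(ii) If $G=\inf_BJ_T-J_T(c')$ is at least $C\big(\gamma_T+\sqrt{\gamma_TJ_T(c')}\big)$, then $\inf_B\Lambda_T-\Lambda_T(c')\ge G/2$.*

*The constant $C$ depends only on the prior, on $\mathcal C$, and on a bound for $\sup_W|F|$.*

## IV. Results

### A. A single peak drives the posterior away from the true state

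Put $b=1+|c_{\star,1}|$ and consider
$$f(x)=\phi(x_1)\,e^{-x_2^2-\dots-x_n^2},$$
where $\phi$ is one of two peaks of width $w$:
$$\phi_{\rm L}(x)=\frac1{x^2+w^2},\qquad \phi_{\rm P}(x)=\frac1{\cosh(\pi w/b)-\cos(\pi x/b)} .$$
Both maps are real analytic and identifiable. With the Lorentzian $\phi_{\rm L}$, the map is integrable and has a positive Fourier transform. It therefore satisfies conditions (C1)–(C4) of [1] as a single basis function.

**Theorem 2 (Almost sure failure).** *Let the kernel be squared exponential and let $|c_{\star,1}|>\sqrt2-1$. Suppose that either $\phi=\phi_{\rm L}$ and $W\subset\operatorname{int}\mathcal C$, or $\phi=\phi_{\rm P}$ and $W\subseteq\mathcal C$. There is $w_0>0$, depending only on $c_\star$ and $\mathcal C$, such that the following holds for $0<w<w_0$ under every rule satisfying (A2). Almost surely, for every compact $B\subset\operatorname{int}W$,*
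$$\Pi_T(B)\to0,$$
*and every maximizer of the marginal likelihood eventually lies outside $B$.*

The reason is that the prior acts like polynomials of degree $\log T/\log\log T$ that are even about the candidate. Under the truth, they must approximate the peak in the middle of an interval of half-length $b$. Under a candidate at the far edge of the window, the interval is longer, but the peak lies near its end, where polynomials have finer resolution. The error exponents per degree are about $w/b$ and $w/\sqrt{4-b^2}$, respectively. The wrong candidate wins when $b>\sqrt2$.

The theorem holds for every prior mean allowed by (A1). This includes means that match $f$ on $W-c_\star$ to any prescribed uniform accuracy, so an accurate simulator does not prevent the failure.

### B. Consistency has a sharp smoothness threshold

A candidate on the boundary of $W$ places almost no constraint on the data. This alone does not cause inconsistency, because the marginal likelihood charges for flexibility. The next theorem determines when that charge suffices. A set is *residual* if it contains a countable intersection of dense open sets.

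**Theorem 3 (Sharp threshold).** *Let the kernel be Matérn with $\alpha>1$, let the inputs be uniform random, and let $W\subseteq\mathcal C$.*

*(a) The posterior is consistent for every identifiable, continuous, even $f\in H^\alpha(\mathbb R^n)$.*

*(b) Let $c_\star\ne0$ and $0\le\beta<\alpha$. There are an identifiable, continuous, even $f\in H^\beta(\mathbb R^n)$ and a sequence $T_j\to\infty$ such that, almost surely, $\Pi_{T_j}(B)\to0$ for every compact $B\subset\operatorname{int}W$. If also $\beta<1+n/2$, such maps form a residual subset of the even functions in $H^\beta\cap C_0(\mathbb R^n)$.*

In part (a), the truth gains order $T^{n/(2\alpha+n)}$ in log-likelihood by explaining the overlap $O_{c_\star}$ with half as many coefficients. In part (b), we place a thin layer where the overlap ends. The layer is even, yet nearly orthogonal on $W$ to all smooth even functions. A boundary candidate fits a fixed fraction of it, which is worth more than the truth's gain as soon as $\beta<\alpha$.

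### C. Interior candidates restore consistency but no polynomial rate

The natural repair is to exclude the boundary. For the kernel of [1], this helps only qualitatively. Give the even entire functions that are real on $\mathbb R^n$ the topology of uniform convergence on compact subsets of $\mathbb C^n$.

**Theorem 4.** *Let the inputs be uniform random and let $\mathcal C\subset\operatorname{int}W$.*

*(a) For either kernel, the posterior is consistent for every identifiable continuous even $f$.*

*(b) Let the kernel be squared exponential and let $c_\star\neq0$. There is a residual set of even entire functions $f$, all identifiable, each of which has a sequence $T_j\to\infty$ such that, almost surely,*
$$\Pi_{T_j}\big(|c-c_\star|\le T_j^{-\epsilon}\big)\to0\qquad\text{for every }\epsilon>0 .$$

## V. Discussion

The identifiability theorem of [1] concerns exact equality of functions, and our results do not contradict it. They show that it cannot be upgraded to consistency of the estimator without further assumptions.

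### A. Limitations and Future Work

The results are asymptotic. The effective degree behind Theorems 2 and 4 grows very slowly, so we make no claim about the experiments with 20 to 30 images in [1]. We analyze the exact posterior, and not the candidate refinement that approximates it. Hyperparameters learned online are not covered, and neither is the piecewise linear prior mean used in those experiments.

We do not know whether $\sqrt2-1$ is the best constant for analytic single-peak maps. Also open are the threshold for $\alpha\le1$ and versions of Theorems 3 and 4 for adaptive inputs.

### B. Applicability Beyond STEM

The proofs use no optics. They apply whenever a point reflection is selected by GP marginal likelihood from data on a box. In particular, Theorem 3 gives a setting in which the argument for learning invariances in [9] succeeds on a whole Sobolev class exactly when the prior does not oversmooth that class.

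### C. Conclusion

Under the conditions of Theorem 3, evenness identifies the state at every smoothness level. The symmetrized GP is guaranteed to recover it only when the true map is at least as smooth as the prior assumes.

## Supplementary Material

The letter $C$ denotes positive constants that may change between occurrences. They depend neither on $T$ nor on the candidate.

### A. Proof of Lemma 1

The event $|\xi|^2\le2T$ fails with exponentially small probability. On it, $|Z-\boldsymbol\mu_c|\le C\sqrt T$. The $c$-derivatives of $K_c$ and $\boldsymbol\mu_c$ have norms at most $CT$ and $C\sqrt T$. Hence $\Lambda_T$ is $CT^2$-Lipschitz. Restricting the normalizing integral to the points of $\mathcal C$ within $T^{-2}$ of $c'$ gives (i).

For (ii) we use the method of mixtures [10]. For fixed $H$, the variable $\exp\sum_t[\xi_tH(s_t)-H(s_t)^2/2]$ has mean one under any input rule. Average it over an independent centered GP $H$ with covariance $k_0(s-s')+F(s)F(s')$. With $\tilde K=K+\mathbf F\mathbf F^\top$, the result is
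$$\det(I+\tilde K)^{-1/2}\exp\big(\tfrac12\xi^\top\tilde K(I+\tilde K)^{-1}\xi\big).$$
By Markov's inequality, $\xi^\top\tilde K(I+\tilde K)^{-1}\xi\le C\gamma_T$ with probability at least $1-T^{-2}$.

Put $Q(g)=T\|F-g\|_T^2+\|g\|_{\mathcal H}^2$. Cauchy–Schwarz in $\mathbb R\oplus\mathcal H$ then gives
$$\Big|\sum_t\xi_t(F-g)(s_t)\Big|^2\le C\gamma_T\,(Q(g)+1)\qquad\text{for all }g\in\mathcal H .$$
The kernel ridge identity reads
$$\Lambda_T(c)=\log\det(I+K_c)+\min_{g\in\mathcal H_c}\Big\{Q(g)+2\sum_t\xi_t(F-g)(s_t)-2\langle g,\mu_c\rangle_{\mathcal H}+\|\mu\|_{\mathcal H}^2\Big\}.$$
The determinant term lies in $[0,\gamma_T]$, and the expression in braces differs from $Q(g)$ by at most $C\sqrt{\gamma_T(Q(g)+1)}$. Therefore
$$|\Lambda_T(c)-J_T(c)|\le C\big(\gamma_T+\sqrt{\gamma_TJ_T(c)}\big).$$
Part (ii) follows from $\sqrt{J_T(c)}\le\sqrt{J_T(c')}+\sqrt{J_T(c)-J_T(c')}$. ∎

### B. Auxiliary estimates

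**Asymmetry.** The $L^2(W)$ distance from $F$ to the functions even about $c$ is
$$D_F(c)=\tfrac12\big\|(F-F(2c-\cdot))\mathbf 1_{O_c}\big\|.$$
It is jointly continuous in $c$ and in $F$ (uniform norm).

Suppose that $F\in C^2$ has a nonsingular Hessian at $c_\star$, and no center other than $c_\star$ in a compact set $B\subset\operatorname{int}W$. Then
$$D_F(c)\ge|c-c_\star|/C\qquad(c\in B).\tag{1}$$
Indeed, near $c_\star$ we have $F(s)-F(2c-s)=2(c-c_\star)^\top\nabla F(s)+O(|c-c_\star|^2)$. The partial derivatives of $F$ are linearly independent on a small ball about $c_\star$. Away from $c_\star$, compactness applies.

**Polynomials.** We use three classical facts [11] about polynomials $P$ of degree at most $d$, where $d\ge1$.

- **(P1)** On a fixed bounded subset of $\mathbb C^n$, the values, gradient and Taylor coefficients of $P$ are at most $C^d\|P\|$. This follows by expansion in Legendre polynomials.
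- **(P2)** Markov's inequality: $\sup_W|\nabla P|\le Cd^2\sup_W|P|$.
- **(P3)** Bernstein's theorems. For an interval $I=[t_-,t_+]$, let $\mathcal E_\rho$ be the filled ellipse $\{\frac{t_++t_-}2+\frac{t_+-t_-}2\cos\vartheta:|\operatorname{Im}\vartheta|\le\rho\}$. A function holomorphic near $\mathcal E_\rho$ is within $Ce^{-\rho d}$ on $I$ of a polynomial of degree at most $d$. Conversely, $\sup_{\mathcal E_\rho}|P|\le e^{\rho d}\sup_I|P|$.

A sequence is *superexponentially small* if it is $O(R^{-d})$ for every $R$.

**Lemma 5.** *For the squared exponential kernel the following hold.*

*(a) On a fixed bounded set, each $g\in\mathcal H$ is within $\|g\|_{\mathcal H}C^d/\sqrt{d!}$ of its degree-$d$ Taylor polynomial about any $c\in\mathcal C$.*

*(b) For any inputs, $\gamma_T\le C(\log T)^{n+1}$.*

*(c) Let $P_d$ have degree at most $d$, be even about $c$, and be uniformly bounded on $W$. Let $\epsilon>0$. For large $d$ there is $g_d\in\mathcal H_c$ with $\|g_d\|_{\mathcal H}^2\le d^{(1+\epsilon)d}$ and with $\sup_W|P_d-g_d|$ superexponentially small.*

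*Proof.* A $j$th directional derivative at a point is a functional on $\mathcal H$ of squared norm at most $C^j(2j-1)!!\le (2C)^jj!$. Taylor's theorem gives (a).

Take $d=\lceil\log T\rceil$ in (a). For large $T$, it shows that $K$ has at most $(d+1)^n$ eigenvalues above $T^{-2}$. All eigenvalues are at most $CT$, which gives (b).

For (c), put $y=L^{-1/2}(s-c)$. The functions $\sigma_fy^\iota e^{-|y|^2/2}/\sqrt{\iota!}$, indexed by multi-indices $\iota$, are orthonormal in $\mathcal H$ [12]. Take
$$g_d=P_d\,e^{-|y|^2/2}\sum_{j\le\epsilon d/4}\frac{(|y|^2/2)^j}{j!}.$$
The error is superexponentially small. The polynomial factor has degree at most $(1+\epsilon/2)d$ and, by (P1), coefficients at most $C^d$. Hence $\|g_d\|_{\mathcal H}^2\le C^d\lfloor(1+\epsilon/2)d\rfloor!$, which suffices. ∎

**Matérn eigenvalues.** Put $\kappa=n/(2m)\in(0,1)$. Widom's theorem [13] gives the following for a compactly supported step function $V\ge0$. The integral operator with kernel $V(s)^{1/2}k_0(s-s')V(s')^{1/2}$ has
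$$\Big(A\int V^\kappa+o(1)\Big)\lambda^{-\kappa}\tag{2}$$
eigenvalues above $\lambda$ as $\lambda\to0$, where $A>0$ depends only on $k_0$.

Let $\lambda_j$ be the eigenvalues for $V=2^{-n}\mathbf 1_W$. For uniform random inputs, concavity of $\log\det$ gives $\mathbb E\log\det(I+K)\le\sum_j\log(1+T\lambda_j)$, as in [14]. Hence
$$\gamma_T=O_P(T^\kappa).\tag{3}$$

**Sampling.** For the squared exponential kernel set $m=n$ and $\kappa=1/2$, so that $\mathcal H$ embeds continuously in $H^m$ for both kernels. Define
$$\|v\|_*^2=\|v\|^2+\|v\|_{\mathcal H}^2/T,\qquad \epsilon_T=T^{-(1-\kappa)/4}.$$

**Lemma 6.** *Let the inputs be uniform random.*

*(a) Let $e$ be a deterministic bounded function, possibly depending on $T$. With probability tending to one, all $v\in\mathcal H$ satisfy*
$$\big|\|v\|_T^2-\|v\|^2\big|\le\epsilon_T\|v\|_*^2,\qquad |\langle e,v\rangle_T-\langle e,v\rangle|\le\epsilon_T\|e\|\,\|v\|_* .$$

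*(b) If a compact set $B\subset\mathcal C\cap\operatorname{int}W$ contains no center of $F$, then $\Pi_T(B)\to0$ in probability.*

*Proof.* Extend $v|_W$ by an operator bounded on both $L^2$ and $H^m$, and split the Fourier inversion integral at $|\omega|=T^{1/(2m)}$. This gives $v(s)^2\le CT^\kappa\|v\|_*^2$ on $W$. The representer $Y_s$ of evaluation at $s$ in $(\mathcal H,\|\cdot\|_*)$ thus satisfies $\|Y_s\|_*^2\le CT^\kappa$. Also $\mathbb E\,Y_s\otimes Y_s\preceq I$.

Oliveira's inequality [15, Lemma 1] applies to i.i.d. vectors in a separable Hilbert space with norm at most $R$ and second moment operator at most $I$. It states that the empirical second moment operator deviates by $x$ or more with probability at most $4T^2\exp(-Tx^2/(16R^2+8R^2x))$. Taking $x=\epsilon_T$ proves the first bound. The second follows from Chebyshev's inequality, since $T^{-1}\sum_te(s_t)Y_{s_t}$ has variance at most $CT^{\kappa-1}\|e\|^2$.

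For (b), let $\eta=\min_BD_F>0$. Choose $g_0\in\mathcal H$ within $\eta/8$ of $F$ uniformly on $W$. For $c\in B$, the minimizer $g$ defining $J_T(c)$ satisfies $\|g-g_0\|\ge7\eta/8$ and $\|g-g_0\|_{\mathcal H}^2\le CT$. Part (a) yields $J_T(c)\ge T\eta^2/4$ for large $T$, uniformly on $B$.

On the other hand, $J_T(c_\star)=o(T)$, because $\mathcal H_{c_\star}$ approximates $F$ uniformly on $W$. Since $\gamma_T=o_P(T)$, Lemma 1 applies. ∎

Part (b) proves Theorem 4(a).

### C. Proof of Theorem 2

Replacing $s$ by $-s$ if necessary, assume $c_{\star,1}=1-b$, where $\sqrt2<b<2$.

By analyticity, any other center $c$ would make $2(c-c_\star)$ a period of $f$. The Lorentzian map has no period. For $\phi_{\rm P}$, we would have $c_1\in c_{\star,1}+b(\mathbb Z\setminus\{0\})$, which lies outside $(-1,1)$. Thus $f$ is identifiable. Its Hessian at $0$ is negative definite, so (1) holds.

Put $d_T=\log T/\log\log T$. If $d\sim\theta d_T$ for a constant $\theta>0$, then $d^d$ and $d!$ are $T^{\theta+o(1)}$, while $C^d=T^{o(1)}$. Also $\log T=e^{o(d_T)}$.

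**Step 1: a wrong candidate fits well.** Let $c'=(1+\eta,c_{\star,2},\dots,c_{\star,n})\in\mathcal C$, with $\eta=0$ for $\phi_{\rm P}$ and with small $\eta>0$ for $\phi_{\rm L}$. On $W$, the variable $u=(c_1'-s_1)^2$ ranges over $I=[\eta^2,(2+\eta)^2]$, and
$$\phi(s_1-c_{\star,1})=\phi(b+\eta-\sqrt u)=:\Phi(u).$$
For $\phi_{\rm P}$, the function $\Phi$ is meromorphic at $u=0$, since $\phi_{\rm P}$ is even about $b$. For $\phi_{\rm L}$, the branch point $u=0$ lies outside $I$. In both cases, for small $w$, the only singularities in a fixed complex neighborhood of $I$ are the poles $u_\pm=(b+\eta\pm iw)^2$.

For $u_0\in(t_-,t_+)$, a point $u_0+i\tau+O(\tau^2)$ lies on the boundary of $\mathcal E_\rho$ with $\rho=|\tau|/\sqrt{(u_0-t_-)(t_+-u_0)}+O(\tau^2)$. For the poles this gives
$$\rho=2w\,r(\eta)+O(w^2),\qquad r(\eta)=\frac{b+\eta}{\sqrt{b(b+2\eta)(2-b)(2+b+2\eta)}} .$$
Now $r(0)=(4-b^2)^{-1/2}>1/b$. Fix $\eta$ with $r(\eta)>1/b$. For all sufficiently small $w$, there are then numbers $w/b<\rho_1<\rho_2$ such that $\Phi$ is holomorphic near $\mathcal E_{2\rho_2}$.

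By (P3), a polynomial in $u$ of degree at most $d/2$ approximates $\Phi$ within $Ce^{-\rho_2d}$. Multiply it by the Taylor polynomial of degree $\lfloor\epsilon d\rfloor$ of the Gaussian factor of $F$, whose error is superexponentially small. The product is even about $c'$, has degree at most $(1+\epsilon)d$, and is within $Ce^{-\rho_2d}$ of $F$ on $W$.

Take $d=\lfloor(1-3\epsilon)d_T\rfloor$, with $\epsilon>0$ so small that $\rho_3:=(1-3\epsilon)\rho_2>\rho_1$. Lemma 5(c) converts this product into $g\in\mathcal H_{c'}$ with $\|g\|_{\mathcal H}^2\le T^{1-\epsilon}$. For any inputs, therefore,
$$J_T(c')\le CTe^{-2\rho_3d_T}.\tag{4}$$

**Step 2: interior candidates fit worse.** Fix a compact $B\subset\operatorname{int}W$. We claim that for large $T$, every $c\in B$ and every $g\in\mathcal H_c$ with $\|g\|_{\mathcal H}^2\le T\sup_WF^2$ satisfy
$$\sup_W|F-g|\ge e^{-\rho_1d_T}.\tag{5}$$
Suppose not. By (1), $|c-c_\star|\le Ce^{-\rho_1d_T}$. Choose $b'<b$ and a new $\epsilon>0$ with $(1+\epsilon)^2w/b'<\rho_1$. Let $\mathbf e_1$ be the first coordinate vector. For $0\le x\le b'$, the point $c+x\mathbf e_1$ lies in $W$, so
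$$|g(c+x\mathbf e_1)-\phi(x)|\le Ce^{-\rho_1d_T}.$$
Both functions are even in $x$, so this bound holds on $[-b',b']$.

Let $P$ be the Taylor polynomial of $x\mapsto g(c+x\mathbf e_1)$ of degree $d=\lceil(1+\epsilon)d_T\rceil$. By Lemma 5(a), its error is at most $T^{-\epsilon/2+o(1)}$. Hence $|P-\phi|\le Ce^{-\rho_1d_T}$ on $[-b',b']$.

Write $1/\phi=(x^2+w^2)E(x)$ with $E$ entire, and let $E_d$ be the Taylor polynomial of $E$ of degree $\lfloor\epsilon d\rfloor$. The polynomial
$$R=1-(x^2+w^2)E_dP$$
has degree at most $(1+\epsilon)d+2$ and is at most $Ce^{-\rho_1d_T}$ in modulus on $[-b',b']$. However, $R(iw)=1$, and $iw$ lies in the ellipse $\mathcal E_{w/b'}$ of that interval. By (P3),
$$1\le C\exp\big([(1+\epsilon)^2w/b'-\rho_1]d_T\big),$$
which is false for large $T$. This proves (5).

**Step 3: every input rule sees the error.** Almost surely, for large $T$, every cube in $W$ of side $(\log T)^{-3}$ contains at least $T(\log T)^{-3nM-1}$ inputs. To see this, use a grid with cells of about one third of that side. The events that all $M$ proposals fall in a given cell are independent over time and force the input into that cell. Chernoff's bound, a union bound and the Borel–Cantelli lemma give the claim.

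For $g$ as in Step 2, (P3) and Lemma 5(a) show that $F-g$ is within $1/T$ on $W$ of a polynomial of degree $C\log T$. By (P2), this polynomial has at least half its maximal modulus on some cube in $W$ of side $(\log T)^{-3}$. Applying (5) to the minimizer defining $J_T(c)$ gives
$$\inf_BJ_T\ge Te^{-(2\rho_1+o(1))d_T}.$$
Compare this with (4). The gap is $T^{1-o(1)}$, whereas $\gamma_T$ is polylogarithmic. Lemma 1 and Borel–Cantelli prove the theorem for $B$. A countable exhaustion of $\operatorname{int}W$ finishes the proof. ∎

### D. Proof of Theorem 3(a)

By Lemma 6(b), it suffices to find $\eta>0$ for which
$$B_\eta=\{c\in\mathcal C:\|c\|_\infty\ge1-\eta\}$$
has vanishing posterior mass.

**Step 1: the truth fits at lower order.** Let $g\in\mathcal H_{c_\star}$ be the Fourier truncation of $F$ to $(1+|\omega|^2)^m\le T$. Then
$$\mathbb EJ_T(c_\star)\le C\int\min\{T,(1+|\omega|^2)^m\}\,|\widehat f(\omega)|^2d\omega=o(T^\kappa).$$
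The last step is dominated convergence, because the minimum is at most $T^\kappa(1+|\omega|^2)^\alpha$.

**Step 2: reduction to eigenvalues.** Put $r_c=\mathbf F-\boldsymbol\mu_c$, $q_c=r_c^\top(I+K_c)^{-1}r_c$ and $S_c=I-(I+K_c)^{-1}$. Then
$$\Lambda_T(c)=\Omega_T(c)+q_c+2\xi^\top(I+K_c)^{-1}r_c-(\xi^\top S_c\xi-\operatorname{tr}S_c),$$
where $\Omega_T(c)=\log\det(I+K_c)-\operatorname{tr}S_c$.

Given the inputs, the linear term is centered Gaussian with variance at most $4q_c$. Since $0\preceq S_c\preceq I$ and $\operatorname{tr}S_c\le\gamma_T$, the last term exceeds $2\sqrt{x\gamma_T}+2x$ in modulus with probability at most $2e^{-x}$ [16].

Take a union bound over $c_\star$ and a $T^{-2}$-net of $B_\eta$, and use the Lipschitz bound of Lemma 1. By (3), $q_c\ge0$, and $q_{c_\star}\le2J_T(c_\star)+2\|\mu\|_{\mathcal H}^2$, we obtain
$$\inf_{B_\eta}\Lambda_T-\Lambda_T(c_\star)\ge\inf_{B_\eta}\Omega_T-\Omega_T(c_\star)-o_P(T^\kappa).\tag{6}$$

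**Step 3: counting eigenvalues.** Let $N_c(\lambda;V)$ be the largest dimension of a subspace of $\mathcal H_c$ whose nonzero elements satisfy $\int Vg^2>\lambda\|g\|_{\mathcal H}^2$. This is the number of eigenvalues above $\lambda$ of the operator with kernel $V^{1/2}k_cV^{1/2}$. Write $N_c(\lambda)$ when $V=2^{-n}\mathbf 1_W$.

Suppose that $V$ is supported in a half-space at a fixed positive distance from $c$. There the reflected kernel $k_0(s+s'-2c)$ is smooth, with derivative bounds uniform in $c$. Piecewise polynomial approximation shows that its singular values decay faster than every power, also uniformly. Ky Fan's inequality and (2) give, uniformly in such $c$,
$$\lambda^\kappa N_c(\lambda;V)\to A\int(V/2)^\kappa.\tag{7}$$

Put $A_0=A\,2^{-(n+1)\kappa}|W|$. Applying (7) to $V=2^{-n}\mathbf 1_{(1-2\eta)W}$ yields
$$\liminf_{\lambda\to0}\ \inf_{c\in B_\eta}\lambda^\kappa N_c(\lambda)\ge A_0(1-2\eta)^n.\tag{8}$$

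For the truth, fold the window. For $g\in\mathcal H_{c_\star}$ we have $\|g\|^2=\int Vg^2$, where
$$V=2^{-n}(\mathbf 1_W+\mathbf 1_{2c_\star-W})\mathbf 1_{\{s_1>c_{\star,1}\}} .$$
Split $V=V'+V''$, with $V''$ the part in the slab $s_1<c_{\star,1}+\delta$. Then
$$N_{c_\star}(\lambda)\le N_{c_\star}((1-\epsilon)\lambda;V')+N_{c_\star}(\epsilon\lambda;V'').$$
Use (7) for the first term. Since $\mathcal H_{c_\star}\subset\mathcal H$, (2) bounds the second by $C\delta(\epsilon\lambda)^{-\kappa}$ for small $\lambda$. Letting $\delta\to0$ and then $\epsilon\to0$ gives
$$\limsup_{\lambda\to0}\lambda^\kappa N_{c_\star}(\lambda)\le A_\star:=A_0\Big(1-(1-2^{\kappa-1})\frac{|O_{c_\star}|}{|W|}\Big)<A_0.\tag{9}$$

**Step 4: conclusion.** Let $\widehat N_c(x)$ count the eigenvalues of $K_c$ above $x$. Lemma 6(a) and the min–max principle give, for all $c$ and $x>\epsilon_T$,
$$N_c\Big(\frac{x+\epsilon_T}{(1-\epsilon_T)T}\Big)\le\widehat N_c(x)\le N_c\Big(\frac{x-\epsilon_T}{(1+\epsilon_T)T}\Big).$$
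Moreover,
$$\Omega_T(c)=\int_0^\infty\frac{x}{(1+x)^2}\widehat N_c(x)\,dx .$$
Put $I_\kappa=\int_0^\infty x^{1-\kappa}(1+x)^{-2}dx\in(0,\infty)$. Fatou's lemma and (8) give
$$\inf_{B_\eta}\Omega_T\ge\big(I_\kappa A_0(1-2\eta)^n-o_P(1)\big)T^\kappa.$$
At $c_\star$, the range $x<2\epsilon_T$ contributes at most $2\epsilon_T\log\det(I+K)=o_P(T^\kappa)$. On the remaining range, use (9) and the dominating bound $N_{c_\star}(\lambda)\le C\lambda^{-\kappa}$. This gives $\Omega_T(c_\star)\le(I_\kappa A_\star+o_P(1))T^\kappa$.

Choose $\eta$ with $A_0(1-2\eta)^n>A_\star$. Then (6) and Lemma 1(i) show that $\Pi_T(B_\eta)\to0$. ∎

### E. Proof of Theorem 3(b)

Permute coordinates, change sign if necessary, and translate so that $c_\star=0$. Then $W=[-a,2-a]\times W_\perp$ with $0<a<1$ and $0\in\operatorname{int}W_\perp$. Let $c'$ be a vertex of $W$ with first coordinate $2-a$. Let $B_j$ be the set of points of $W$ at distance at least $1/j$ from its boundary. We consider only $j$ large enough that $0\in B_j$.

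**Step 1: the category argument.** Let $X$ be the closure, in $H^\beta\cap C_0$, of the even functions in $C_c^\infty$ that are constant near $c'$. Flattening a smooth function within distance $r$ of $\pm c'$ changes it by $O(r+r^{1+n/2-\beta})$ in this norm. Hence $X$ contains all even functions of $H^\beta\cap C_0$ when $\beta<1+n/2$.

Let $U_j$ consist of those $f\in X$ that

- have no center in $B_j\cap\{|c|\ge1/j\}$, and
- satisfy $\mathbb E_f\Pi_T(B_j)<2^{-j}$ for some $T\ge j$.

The first condition is open by continuity of $D_f$. The second is open because the law of $T$ observations is continuous in $f$ in total variation. Every $f\in\bigcap_jU_j$ is identifiable and has a sequence $T_j$ with $\sum_j\Pi_{T_j}(B_j)<\infty$ almost surely. By Baire's theorem, it remains to show that each $U_j$ is dense.

**Step 2: the base map.** Start with a smooth even function that is compactly supported and constant near $c'$. Perturb it near $0$ so that its Hessian there is nonsingular.

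Choose finitely many points $y_i\in\operatorname{int}W$ such that all $\pm y_i$ are distinct and the interior of each $O_c$, $c\in B_j$, contains two of the $y_i$. Add small multiples of $|x\mp y_i|^{2(\lceil m\rceil+i)+1}$, cut off smoothly near $\pm y_i$ so as to keep the function even. Call the result $f_0$. It belongs to $X\cap\mathcal H\cap C^2$, and functions of this form are dense in $X$.

The singularities of $f_0$ at different pairs $\pm y_i$ have different orders. If $c\in B_j$ is a center and $y_i\in\operatorname{int}O_c$, then $2c-y_i=\pm y_i$, so $c\in\{0,y_i\}$. Two such indices force $c=0$. Thus (1) holds for $f_0$ on $B_j$.

There is also $g_0\in\mathcal H_{c'}$ that equals $f_0$ on $W$. To construct it, subtract from $f_0$ a bump even about $c'$ so that the remainder vanishes near $c'$. Since $W\cap(2c'-W)=\{c'\}$, the remainder can be cut off to vanish on $2c'-W$ without changing it on $W$. Add its reflection about $c'$ and restore the bump.

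**Step 3: the layer.** Choose $\psi\in C_c^\infty((-1,1)\setminus\{0\})$ with
$$\int u^k\psi(u)\,du=0\quad(k=0,\dots,\lfloor m\rfloor),\qquad\int_{u<0}\psi(u)\,du\ne0.$$
This is possible because $\mathbf 1_{\{u<0\}}$ is not a polynomial. Choose a nonzero even $\chi\in C_c^\infty(\operatorname{int}W_\perp)$, with $\chi=1$ if $n=1$. Fix $\beta'$ with $\max(1,\beta)<\beta'<\alpha$, and put
$$h=T^{-1/(2m)},\qquad\delta=\rho h,\qquad\tau=h^{\beta'-1/2}.$$
The constant $\rho\in(0,1)$ is chosen last. Constants $C$ below do not depend on it.

Let $\psi_\delta(x)=\psi((x_1-a)/\delta)\chi(x_\perp)$. Write $\psi_\delta^-$ and $\psi_\delta^+$ for its parts in $x_1<a$ and $x_1>a$, both of which are smooth. Define the even function
$$e(x)=\tau\big[\tfrac12\psi_\delta^-(x)+\psi_\delta^+(x)+\tfrac12\psi_\delta^-(-x)+\psi_\delta^+(-x)\big],$$
and let the true map be $F=f_0+e$. Put $\theta=\|e\|\asymp\tau\delta^{1/2}$. For fixed $\rho$, as $T\to\infty$,
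$$e\to0\text{ in }X,\qquad\theta=o(\delta),\qquad T\theta^2/T^\kappa\asymp h^{-2(\alpha-\beta')}\to\infty.\tag{10}$$

The last summand of $e$ is supported outside $W$. Hence, for $g\in\mathcal H_c$,
$$\int_We\,g=\tau\int\psi_\delta\,g+\frac\tau2\int\big[\psi_\delta^-(x-2c)-\psi_\delta^-(x)\big]g(x)\,dx .$$
The vanishing moments give $\|\psi_\delta\|_{H^{-m}}\le C\delta^{m+1/2}$. The bracket has $L^2$ norm at most $C|c|\delta^{-1/2}$, and it is supported in $W$ when $|c|$ and $\delta$ are small. In that case
$$|\langle e,g\rangle|\le C\theta\Big(\delta^m\|g\|_{\mathcal H}+\frac{|c|}\delta\|g\|\Big).\tag{11}$$
We now work on the event of Lemma 6(a).

**Step 4: the vertex fits part of the layer.** Let $q(x)=\zeta((x_1-a)/h)\chi(x_\perp)$, where $\zeta$ is a fixed bump equal to one on $[-1,1]$. Then $\|q\|_*^2\le Ch$. Since $\int_{u<0}\psi=-\int_{u>0}\psi\ne0$,
$$|\langle e,q\rangle|\ge\tau\delta/C\ge\rho^{1/2}\theta\|q\|_*/C.$$
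For large $T$, the same bound holds for $\langle e,q\rangle_T$ with a larger $C$.

The function $g_0+\lambda[q+q(2c'-\cdot)]$ belongs to $\mathcal H_{c'}$ and equals $f_0+\lambda q$ on $W$. Therefore
$$J_T(c')\le T\big[\|e\|_T^2-2\lambda\langle e,q\rangle_T+C\lambda^2\|q\|_*^2\big]+C .$$
Optimizing over $\lambda$ gives
$$J_T(c')\le T\|e\|_T^2-\rho T\theta^2/C+C.\tag{12}$$

**Step 5: interior candidates fit less of it.** Let $c\in B_j$, let $g$ be the minimizer defining $J_T(c)$, and put $v=g-f_0$. Since $\|g\|_{\mathcal H}^2\ge\frac12\|v\|_{\mathcal H}^2-C$, Lemma 6(a) gives
$$J_T(c)\ge T\big[\|e\|_T^2-2|\langle e,v\rangle|-2\epsilon_T\theta\|v\|_*+\tfrac13\|v\|_*^2\big]-C.\tag{13}$$
If $\|v\|_*\ge9\theta$, the bracket is at least $\|e\|_T^2$.

Otherwise, (1) and (10) give $|c|\le C\|v\|\le C\theta=o(\delta)$. Decompose $v=g_1+v_1$, where
$$g_1=g-f_0(\cdot-c)\in\mathcal H_c,\qquad v_1=f_0(\cdot-c)-f_0.$$
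We have $\sup|v_1|\le C|c|\le C\theta$. Since $\int|e|\le C\theta\delta^{1/2}$, this gives $\langle e,v_1\rangle=o(\theta^2)$.

Also $\|g_1\|\le C\theta$ and $\|g_1\|_{\mathcal H}\le\sqrt T\|v\|_*+C$. Apply (11), using $\delta^m\sqrt T=\rho^m$ and $\delta^m=o(\theta)$. It follows that
$$|\langle e,v\rangle|\le C\rho^m\theta\|v\|_*+o(\theta^2).$$
Completing the square in (13) shows that, in both cases and uniformly in $c$,
$$J_T(c)\ge T\|e\|_T^2-(C\rho^{2m}+o(1))T\theta^2.\tag{14}$$

Since $2m>1$, we can fix $\rho$ so small that (12) and (14) leave a gap $\inf_{B_j}J_T-J_T(c')$ of at least a constant times $T\theta^2$. By Markov's inequality, $J_T(c')=O_P(T\theta^2)$. By (3) and (10), $\gamma_T=o_P(T\theta^2)$.

Lemma 1 now gives $\mathbb E_{f_0+e}\Pi_T(B_j)\to0$. Since $e\to0$ in $X$, we have $f_0+e\in U_j$ for large $T$. Hence $U_j$ is dense. ∎

### F. Proof of Theorem 4(b)

Use the coordinates and sets $B_j$ of Section E, and put $p=(a,0,\dots,0)$. In the Fréchet space of even entire functions, define $U_j$ as in Section E, with the second condition replaced by
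$$\mathbb E_f\Pi_T(|c|\le T^{-1/j})<2^{-j}\quad\text{for some }T\ge j.$$
These sets are open. It again suffices to show that they are dense, for all large $j\ge8$.

Consider $f_0=P(x)e^{-x^\top L^{-1}x/2}$, where $P$ is an even polynomial and $\partial_1f_0(p)\ne0$. Such functions are dense and belong to $\mathcal H$. They are identifiable, being analytic, nonzero and vanishing at infinity. Fix one of them and a neighborhood of it.

**Step 1: the perturbation.** Let $\bar u$ be the $L^2(W)$ projection of $\partial_1f_0$ onto the restrictions of even functions. Because $\partial_1f_0$ is odd, $\bar u=0$ on $O_0$ and $\bar u=\partial_1f_0$ on $W\setminus O_0$. Thus $\bar u$ has a jump near $p$.

For even $d$, let $\mathcal P_d$ be the even polynomials of degree at most $d$. Let $u_d$ be the projection of $\bar u$ onto $\mathcal P_{d+2}\ominus\mathcal P_d$. Up to a constant, $\bar u=\sum_du_d$ in $L^2(W)$. If $\|u_d\|$ were superexponentially small, (P1) would make this series converge uniformly, contradicting the jump. Hence $\|u_d\|\ge C^{-d}$ for infinitely many $d$. We let $d\to\infty$ along these values.

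Put $e=R^{-d}u_d/\|u_d\|$. By (P1), for a sufficiently large fixed $R>1$, the map $F=f_0+e$ eventually lies in the chosen neighborhood, and $e\to0$ uniformly on $W$. Take $T=\lceil\sqrt{d!}\,\rceil$, so that $C^d=T^{o(1)}$. Then
$$e\perp\mathcal P_d,\qquad\lambda_d:=\langle e,\partial_1f_0\rangle=R^{-d}\|u_d\|\ge T^{-o(1)},\qquad\lambda_d\to0.$$
By Lemma 6(a), with probability tending to one, uniformly over $\|v\|_*\le C$,
$$\|e-v\|_T^2=\|e\|_T^2-2\langle e,v\rangle+\|v\|^2+O(T^{-1/8}).\tag{15}$$

**Step 2: a displaced candidate fits better.** Let $c'=-\lambda\mathbf e_1$ and $g=f_0(\cdot-c')\in\mathcal H_{c'}$. Then $v=g-f_0=\lambda\partial_1f_0+O(\lambda^2)$, so
$$-2\langle e,v\rangle+\|v\|^2\le-2\lambda\lambda_d+C\lambda^2 .$$
Choose $\lambda=\lambda_d/C$. Then $c'\in\mathcal C$ for large $d$, and (15) gives
$$J_T(c')\le T\|e\|_T^2-T^{1-o(1)} .$$

**Step 3: nearby candidates do not.** Let $|c|\le T^{-1/j}$, let $g$ be the minimizer defining $J_T(c)$, and put $v=g-f_0$. We have $\|v\|_T\le C$ and $\|v\|_{\mathcal H}^2\le CT$. Thus $\|v\|_*\le C$ by Lemma 6(a).

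By Lemma 5(a), $g$ is within $T^{-1/2+o(1)}$ on $W$ of $P_1(\cdot-c)$ for some $P_1\in\mathcal P_d$. In particular, $\|P_1(\cdot-c)\|\le C$, and (P1) gives $\sup_W|P_1(\cdot-c)-P_1|\le C^d|c|$. By Lemma 5(a) again, $f_0$ is within $T^{-1+o(1)}$ of $\mathcal P_d$.

Thus $v$ is within $T^{-1/j+o(1)}$ of $\mathcal P_d$, and $|\langle e,v\rangle|\le T^{-1/j+o(1)}$. By (15),
$$\inf_{|c|\le T^{-1/j}}J_T(c)\ge T\|e\|_T^2-T^{1-1/j+o(1)}.$$
The gap to $J_T(c')$ is $T^{1-o(1)}$. Lemmas 1 and 5(b) give $\mathbb E_{f_0+e}\Pi_T(|c|\le T^{-1/j})\to0$. Hence $f_0+e\in U_j$ for large $d$, and $U_j$ is dense. ∎
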